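# Robust Monotonic Convergent Iterative Learning Control with Interval Markov Parameters: the Limits of LMI-based Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su showed that the optimal robust monotonic convergence rate of iterative learning control can be obtained from linear matrix inequalities (LMIs). For plants with interval Markov parameters, these LMIs have exponential size. This work studies how far the size can be reduced, for trial length $N$ and the identity Q-filter. In the time domain, exact LMIs need size $\exp(\Omega(N^{1/13}))$ in the worst case, even for plants arbitrarily close to a unit delay. This bound uses no complexity assumption. Computing the optimal rate is NP-hard for plants near a unit delay. If ill-conditioned plants are allowed, so is approximating it within any factor below $\sqrt{\pi/2}$. Conversely, for causal learning functions, LMIs of polynomial size attain any fixed factor above $\sqrt{2\pi e}$. Any fixed additive accuracy is attainable in polynomial size if the total interval width times the norm of the inverse nominal plant is bounded. The z-domain problem for the same intervals has an exact LMI of polynomial size.

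## I. Introduction

Iterative learning control (ILC) corrects the input of a repeated task by means of the errors recorded in earlier trials [1], [2]. A design is called robustly monotonically convergent if the error norm contracts at every trial for every admissible plant. Conditions for this property have been derived from positivity [3] and from $\mu$-analysis [4]. For Markov parameters known only to lie in intervals, Ahn, Moore and Chen gave design methods and vertex tests [5], [6].

Su [7] obtained necessary and sufficient sum of squares conditions in both the time domain and the z-domain, and used them to optimize the convergence rate. The interval model is covered through a simplex with one coordinate for each vertex of the box [7, Remark 1]. Hence $m$ uncertain parameters lead to $2^m$ coordinates. For long trials, [7] turns to the z-domain because of the cost of the time-domain program. It is natural to ask whether a better formulation would remove this cost.

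Existing complexity results do not settle the question. The NP-hardness theorems for interval matrices [8], [9] let the entries vary independently. Here one parameter fills a whole diagonal, and all the plant matrices commute. The matrix cube relaxation [10] applies, but its guarantee depends on the rank of the perturbations and is of order $\sqrt N$ in this setting.

This work gives lower and upper bounds for the interval model with the identity Q-filter. To our knowledge, the following time-domain results are new.

- Exact LMIs need size $\exp(\Omega(N^{1/13}))$, whatever auxiliary variables they use, and computing the optimal rate is NP-hard. Both statements hold for plants close to a unit delay (Theorem 6).
- Unless P = NP, no sound polynomial-time test certifies monotonic convergence of every causal design whose true rate is at most $0.8$ (Theorem 9). The hard plants are ill-conditioned.
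- One LMI test of polynomial size certifies every causal design whose true rate is at most $0.24$ (Theorem 10).
- A fixed list of at most $(8N)^s$ vertices determines the optimal rate up to $6\chi/\sqrt s$, where $\chi$ is the sum of the interval radii times the norm of the inverse nominal plant (Theorem 11).

The lower bounds share one mechanism. The z-domain rate is a maximum over frequency. On a finite trial, the last Markov parameters make the rate depend on an average over frequency, and an average can count satisfied constraints.

The remainder of this section fixes notation and recalls three facts on LMIs. Section II treats the time domain and Section III the z-domain. Section IV gives an example, and Section V concludes.

### Notation

The imaginary unit is $j$. For a matrix, $\|\cdot\|$ is the largest singular value. For a vector, $\|\cdot\|_p$ is the $l_p$ norm. Polynomials are real and are written in the delay $w=z^{-1}$. For a polynomial $f$, the norm $\|f\|_2$ and the inner product refer to its coefficients, while $\|f\|_\infty=\max_{|w|=1}|f(w)|$.

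Let $S$ be the $N\times N$ lower shift and put $T_N(f)=f(S)$. This lower triangular Toeplitz matrix depends only on $f$ modulo $w^N$, and $\|T_N(f)\|\le\|f\|_\infty$. Inputs to algorithms are rational. To approximate $\gamma$ within a factor $c$ means to return a number in $[\gamma,c\gamma]$.

### LMI representations

A set $\mathcal K$ has an *LMI representation of size* $s$ if
$$\mathcal K=\{y:\ A(y,y')\succeq0\text{ for some }y'\},$$
where $A$ is an affine map into the symmetric $s\times s$ matrices. Several LMIs count as one block diagonal LMI. Sum of squares conditions of fixed degree are of this form.

The *psd rank* of a nonnegative matrix $M$ is the least $s$ such that $M_{ik}=\operatorname{tr}(U_iV_k)$ for positive semidefinite $s\times s$ matrices $U_i,V_k$. We use the following results.

- **(F1)** If $\mathcal K$ has an LMI representation of size $s$, the points $y_i$ lie in $\mathcal K$, and the affine functions $\ell_k$ are nonnegative on $\mathcal K$, then $[\ell_k(y_i)]$ has psd rank at most $s+1$ [11], [12].
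- **(F2)** The matrices of given dimensions with psd rank at most $s$ form a closed set [12].
- **(F3)** The matrix of slacks of the facet inequalities at the vertices of the cut polytope $\operatorname{conv}\{(x_ix_k)_{i<k}:x\in\{\pm1\}^m\}$ has psd rank $2^{\Omega(m^{2/13})}$ [13].

## II. Time-domain results with interval plant

Suppose that the Markov parameter $p_{k+1}$ ranges over an interval of radius $r_k\ge0$, and that the interval of $p_1$ excludes zero. The lifted plant is
$$P(x)=P_0+\Delta(x),\qquad \Delta(x)=\sum_{k=0}^{N-1}x_kr_kS^k,\qquad x\in[-1,1]^N,$$
where $P_0$ is the lower triangular Toeplitz matrix of the midpoints. With the identity Q-filter, each trial adds $L$ times the error to the input. The robust convergence rate of [7] is then
$$\gamma(L)=\max_{x\in[-1,1]^N}\|I-P(x)L\|. \tag{1}$$
By convexity, the maximum is attained at a vertex. The design is robustly monotonically convergent if $\gamma(L)<1$. A Toeplitz matrix $L$ is *causal* if it is lower triangular.

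**Problem 1.** Find the minimum $\gamma^*$ of $\gamma(L)$ over Toeplitz matrices $L$, and the minimum $\gamma_c^*$ over causal ones.

This is the time-domain design problem of [7] for interval plants. We first compare it with the inverse-model design, whose rate is
$$\rho=\gamma(P_0^{-1})=\max_x\|\Delta(x)P_0^{-1}\|.$$

**Lemma 2.** *Every matrix $L$ satisfies $\gamma(L)\ge\rho/(1+\rho)$. Consequently,*
$$\frac{\rho}{1+\rho}\le\gamma^*\le\gamma_c^*\le\min\{1,\rho\}.$$

*Proof.* We may assume that $\gamma=\gamma(L)<1$. The half-sum and half-difference of the matrices in (1) at $x$ and $-x$ give $\|I-P_0L\|\le\gamma$ and $\|\Delta(x)L\|\le\gamma$. Hence
$$\|\Delta(x)P_0^{-1}\|\le\|\Delta(x)L\|\,\|(P_0L)^{-1}\|\le\frac{\gamma}{1-\gamma}.$$
For the upper bound, take $L=0$ or $L=P_0^{-1}$. ∎

The next lemma underlies all the lower bounds.

**Lemma 3.** *Let $\deg f\le d$, $n\ge3d+2$ and $\deg\psi<B$. Suppose that $a=\|T_B(\psi)\|>0$ and $\|f\|_\infty\le\delta\le a/2$. Define*
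$$\psi^+(w)=f(w^B)+w^{(n-1)B}\psi(w),\qquad\sigma=\|T_{nB}(\psi^+)\|. \tag{2}$$
*Then $a\le\sigma\le a+\delta$, and*
$$\sigma=a\Big(1+\frac{\mu_1}{\sigma^2}+\frac{\mu_2}{\sigma^4}+\mathcal E\Big),\qquad|\mathcal E|\le2(\delta/\sigma)^6, \tag{3}$$
*where $\mu_1=\|f\|_2^2$ and $\mu_2=\sum_{k\ge0}\big(\sum_if_if_{i+k}\big)^2\le\delta^2\mu_1$.*

*Proof.* Put $T=T_n(f)$ and $\Psi=T_B(\psi)$, and let $e_1,\dots,e_n$ be the standard basis. Partitioning into blocks of size $B$ gives
$$T_{nB}(\psi^+)=T\otimes I_B+e_ne_1^T\otimes\Psi .$$
The lower left block is $\Psi$, so $a\le\sigma\le a+\delta$. Define
$$M=\begin{pmatrix}\sigma I&-T\\-T^T&\sigma I\end{pmatrix}\otimes I_B,\qquad V=\begin{pmatrix}e_n&0\\0&e_1\end{pmatrix}\otimes I_B,\qquad Y=\begin{pmatrix}0&\Psi\\\Psi^T&0\end{pmatrix}.$$
Since $\sigma>\delta$, we have $M\succ0$. By the definition of $\sigma$, the matrix $M-VYV^T$ is positive semidefinite and singular. Therefore $G^{1/2}YG^{1/2}$ has largest eigenvalue $1$, where $G=V^TM^{-1}V$.

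Reversing the order of the coordinates turns $T$ into $T^T$. Together with the Neumann series, this yields
$$G=\begin{pmatrix}\alpha&\beta\\\beta&\alpha\end{pmatrix}\otimes I_B,\qquad
\alpha=\sum_{i\ge0}\frac{e_1^T(T^TT)^ie_1}{\sigma^{2i+1}},\qquad
\beta=\sum_{i\ge0}\frac{e_n^TT(T^TT)^ie_1}{\sigma^{2i+2}}.$$
The eigenvalues of $G$ are $\alpha\pm\beta>0$, and the largest eigenvalue of $Y$ is $a$. Hence $a(\alpha-|\beta|)\le1\le a(\alpha+|\beta|)$, that is,
$$|\sigma/a-\sigma\alpha|\le\sigma|\beta|.$$

The first three numerators in $\alpha$ are $1$, $\|Te_1\|_2^2=\mu_1$ and $\|T^TTe_1\|_2^2=\mu_2$. In particular $\mu_2\le\delta^2\mu_1$. The vector $T(T^TT)^ie_1$ is supported on the first $(i+1)d+1$ coordinates, so the first three numerators in $\beta$ vanish. The remaining terms of $\sigma\alpha$ and $\sigma\beta$ have total absolute value at most $\sum_{i\ge6}(\delta/\sigma)^i\le2(\delta/\sigma)^6$. ∎

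**Remark 4.** Formula (3) is a finite version of the classical relation between one-step contractive extensions and the Szegő integral $\int\log(1-|f|^2/\sigma^2)$; see [14]. The essential point is that $f$ enters to leading order through its mean square $\mu_1$.

### A. Exact solution

Fix $m\ge3$ and put $D=8m^2$. The Erdős–Turán construction [15] gives, in polynomial time, integers
$$D<n_1<\dots<n_m\le2D+1$$
whose differences $n_k-n_i$, $i<k$, are distinct. For $x\in\{\pm1\}^m$ and coefficients $|h_{ik}|\le1$, define
$$g_x=\sum_ix_iw^{n_i},\qquad h=\sum_{i<k}h_{ik}w^{n_k-n_i},\qquad H(x)=\sum_{i<k}h_{ik}x_ix_k .$$
Let $\tau>0$ and $m'=m^2+m(m-1)/2$, and introduce the increasing function
$$\Phi(\sigma)=\frac{\sigma}{1+m\tau^2/\sigma^2+m'\tau^4/\sigma^4},\qquad\sigma>0.$$
In this subsection, the constants in $O(\tau^i)$ are bounded by fixed polynomials in $m$, and $\tau$ is below a sufficiently small inverse polynomial in $m$.

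**Lemma 5.** *Let $N\ge9D+5$, $a\in[1/4,1]$ and $\iota\in\{0,1\}$. Then*
$$\sigma_x=\big\|T_N\big(\tau g_x+\tau^4hg_x+\iota\tau^3h\pm aw^{N-1}\big)\big\|$$
*satisfies*
$$\Phi(\sigma_x)=a+\frac{2\tau^5}{a}H(x)+O(\tau^6). \tag{4}$$

*Proof.* Apply Lemma 3 with $B=1$, $\psi=\pm a$, $d=3D+1$ and $f=\tau g_x+\tau^4hg_x+\iota\tau^3h$. We can take $\delta=O(\tau)$.

The autocorrelation of $g_x$ equals $m$ at lag zero and $x_ix_k$ at lag $n_k-n_i$. It vanishes at all other positive lags. Thus $\langle g_x,hg_x\rangle=H(x)$. Also $\langle g_x,h\rangle=0$, because $\deg h\le D<n_1$. It follows that
$$\mu_1=m\tau^2+2\tau^5H(x)+O(\tau^6),\qquad\mu_2=m'\tau^4+O(\tau^6).$$
Substitute these into (3), divide by the denominator of $\Phi(\sigma_x)$, and use $\sigma_x=a+O(\tau)$. ∎

**Theorem 6.** *There are absolute constants $c_1,c_2>0$ such that the following hold.*

*(i) For every sufficiently large $N$ and every $\epsilon>0$, there is an interval plant with $\max_x\|P(x)-I\|\le\epsilon$ that has the following property. If a set $\mathcal K$ of Toeplitz matrices contains every causal $L$ with $\gamma(L)<1/2$, and contains no $L$ with $\gamma(L)>1/2$, then every LMI representation of $\mathcal K$ has size at least $\exp(c_1N^{1/13})$.*

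*(ii) It is NP-hard to compute $\gamma^*$, or $\gamma_c^*$, with additive error $N^{-c_2}$, even when $\max_x\|P(x)-I\|\le1/N$.*

*Proof.* (i) Take the largest $m$ with $9D+5\le N$, so that $m=\Theta(\sqrt N)$. Consider the interval plant with vertices $T_N(1+\tau g_x)$. For $h_{ik},c\in[-1,1]$, put
$$L(h,c)=T_N(1+\tau^3h+aw^{N-1}),\qquad a=\Phi(1/2)-4\tau^5c .$$
This causal matrix is affine in $(h,c)$, and $a=1/2+O(\tau^2)$. At the vertex $x$, the matrix $PL-I$ is that of Lemma 5 with $\iota=1$. Hence
$$\Phi\big(\gamma(L(h,c))\big)-\Phi(1/2)=4\tau^5\Big(\max_xH(x)-c+O(\tau)\Big). \tag{5}$$

Suppose that $\mathcal K$ has a representation of size $s$. Let $\mathcal K'$ be the set of $(h,c)$ in the cube with $L(h,c)\in\mathcal K$. It has a representation of size at most $s+m^2$. By (5), there is $\epsilon_\tau=O(\tau)$, independent of $\mathcal K$, with two properties:

- $\mathcal K'$ contains every point of the cube with $c\ge\max_xH(x)+\epsilon_\tau$.
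- For each $x$, the affine function $c-H(x)+\epsilon_\tau$ is nonnegative on $\mathcal K'$.

List the facet inequalities of the cut polytope as $H^{(q)}(x)\le c^{(q)}$, scaled so that all coefficients lie in $[-1/2,1/2]$. For small $\tau$, the points $(h^{(q)},c^{(q)}+\epsilon_\tau)$ belong to $\mathcal K'$. By (F1), the matrix
$$\big[c^{(q)}-H^{(q)}(x)+2\epsilon_\tau\big]_{q,x}$$
has psd rank at most $s+m^2+1$. As $\tau\to0$, it converges to the slack matrix in (F3). By (F2), its psd rank is at least that of the slack matrix for all sufficiently small $\tau$. Thus $s+m^2+1\ge2^{\Omega(m^{2/13})}$. Taking also $m\tau\le\epsilon$ proves (i).

(ii) Given a graph with $m$ vertices and edge set $E$, put $h_{ik}=-1$ on edges and $h_{ik}=0$ otherwise. Then $\max_xH(x)=2\,\mathrm{MaxCut}-|E|$. Let $N=9D+5$ and $P_0=T_N(1-\tau^3h)$, and take the box of perturbations with vertices
$$\tau^6\,T_N(\tau g_x\pm w^{N-1}).$$
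Since $P_0^{-1}=T_N(1+\tau^3h)+O(\tau^6)$ and $h(0)=0$, we obtain
$$\rho/\tau^6=\max\sigma_x+O(\tau^6).$$
Here $\sigma_x$ is as in Lemma 5 with $a=1$ and $\iota=0$, and the maximum is over $x$ and the sign. By Lemma 2, both $\gamma^*$ and $\gamma_c^*$ equal $\rho+O(\tau^{12})$. Therefore
$$\Phi(\gamma^*/\tau^6)=1+2\tau^5\max_xH(x)+O(\tau^6),$$
and the same holds for $\gamma_c^*$.

Choose $1/\tau$ to be a sufficiently large fixed power of $m$. Then the plants are within $1/N$ of $I$. Since $\Phi'=1+O(\tau^2)$ near $1$, an estimate of either optimum with error $\tau^{12}$ determines the integer $\max_xH(x)$. ∎

### B. Approximate solution: lower bound

Briët, Regev and Saket [16] proved that maximizing $\|Ax\|_2$ over the cube is NP-hard within any factor below $\sqrt{\pi/2}$. We need instances in which the entries of $Ax$ also stay bounded. The proof below follows theirs, with their orthogonal projection replaced by a fixed power of a local operator.

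The starting point is the smooth label cover theorem of [17], in the form used in [16]. An instance consists of a regular graph $(V,E)$ and a map $\pi_{ev}:\{1,\dots,n\}\to\{1,\dots,n'\}$ for each endpoint $v$ of each edge $e$. A labeling $(i_v)$ satisfies $e=uv$ if $\pi_{eu}(i_u)=\pi_{ev}(i_v)$.

For every $\zeta>0$ there is an integer $t$ such that, for every $\xi>0$ and suitable constants $n,n'$, it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a fraction $\zeta$ of the edges. The instances can be taken to have three properties:

- Every preimage of a point under $\pi_{ev}$ has at most $t$ elements.
- For each $v$ and labels $i\ne i'$, at most a fraction $\xi$ of the edges at $v$ have $\pi_{ev}(i)=\pi_{ev}(i')$.
- Any fraction $\alpha$ of the vertices spans at least a fraction $\alpha^2/2$ of the edges.

**Lemma 7.** *For $A\in\mathbb Q^{R\times m}$, put $\nu(A)=\max_{x\in\{\pm1\}^m}\|Ax\|_2/\sqrt R$. For every $\eta\in(0,1/5)$ there is a constant $C$ such that it is NP-hard to distinguish $\nu(A)\ge1$ from $\nu(A)\le\sqrt{2/\pi}+\eta$, even when $\|Ax\|_\infty\le C$ on the cube.*

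*Proof.* Put $\beta=\eta/9$ and $\zeta=\beta^{12}/1024$. This fixes $t$. Choose $\xi$ and an integer $s$ such that
$$\xi\,(16t^2/\beta^4)^2\le\beta^4/8,\qquad 32t/(s\beta^2)\le\beta^4/8. \tag{6}$$

Consider families $b=(b_v)_{v\in V}$ of vectors in $\mathbb R^n$, with the norm $\|b\|^2=\mathbb E_v\|b_v\|_2^2$. Let $\pi_{ev}$ act on $\mathbb R^n$ by summing over preimages. This linear map has norm at most $\sqrt t$. Define
$$(\Lambda b)_v=2\,\mathbb E_{e=uv}\,\pi_{ev}^T(\pi_{ev}b_v-\pi_{eu}b_u),\qquad W=I-\Lambda/(4t),$$
where the average is over the edges at $v$. By regularity, $\Lambda$ is symmetric and
$$\langle b,\Lambda b\rangle=\mathbb E_{e=uv\in E}\|\pi_{eu}b_u-\pi_{ev}b_v\|_2^2 .$$
Thus $0\preceq W\preceq I$. Moreover, $W$ increases $\max_v\|b_v\|_2$ by a factor of at most $2$.

Introduce a sign variable $x_v(\omega)$ for every $v\in V$ and $\omega\in\{\pm1\}^n$. Put
$$\hat x_v=\mathbb E_\omega[x_v(\omega)\,\omega],\qquad y=W^s\hat x.$$
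Bessel's inequality gives $\|\hat x_v\|_2\le1$, so $\|y_v\|_2\le2^s$. Let $Ax$ list the entries of $ny$, padded with zeros to length $R=n^2|V|$. Then $\|Ax\|_2/\sqrt R=\|y\|$, and we can take $C=n2^s$.

If a labeling $(i_v)$ satisfies all edges, take $x_v(\omega)=\omega_{i_v}$. Then $\Lambda\hat x=0$ and $\|y\|=1$.

Conversely, suppose that $\|y\|>\sqrt{2/\pi}+\eta$ for some $x$. Put $b=W^sy/\|y\|$. Then
$$\|b\|\le1,\qquad\langle b,\hat x\rangle=\|y\|,\qquad\langle b,\Lambda b\rangle\le4t\max_{0\le\lambda\le1}(1-\lambda)\lambda^{2s}\le 2t/s. \tag{7}$$
The Wasserstein form of the Berry–Esseen theorem [18] gives
$$\mathbb E_\omega|b_v^T\omega|\le\sqrt{2/\pi}\,\|b_v\|_2+3\|b_v\|_\infty.$$
Since $\langle b,\hat x\rangle\le\mathbb E_v\mathbb E_\omega|b_v^T\omega|$, we get $\mathbb E_v\|b_v\|_\infty\ge3\beta$.

Let $V_0$ consist of the vertices with $\|b_v\|_\infty\ge\beta$ and $\|b_v\|_2\le1/\beta$. The vertices violating the first condition contribute at most $\beta$ to $\mathbb E_v\|b_v\|_\infty$. So do those violating the second, because $\|b\|\le1$. Hence $|V_0|\ge\beta^2|V|$, and $V_0$ spans at least a fraction $\beta^4/2$ of the edges.

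For $v\in V_0$, define
$$I_v=\{i:|b_v(i)|\ge\beta/4\},\qquad J_v=\{i:|b_v(i)|\ge\beta/(4t)\}.$$
These sets have at most $16/\beta^4$ and $16t^2/\beta^4$ elements, respectively. Call an edge $e=uv$ inside $V_0$ *good* if $\pi_{eu}$ is injective on $J_u$, $\pi_{ev}$ is injective on $J_v$, and $\|\pi_{eu}b_u-\pi_{ev}b_v\|_2\le\beta/4$. By (6), failures of injectivity exclude at most a fraction $\beta^4/8$ of all edges. By (6), (7) and Markov's inequality, so does the last condition. Thus at least a fraction $\beta^4/4$ of all edges are good.

On a good edge, choose $i$ with $|b_u(i)|\ge\beta$ and put $k=\pi_{eu}(i)$. The other labels in $\pi_{eu}^{-1}(k)$ lie outside $J_u$. Hence $|(\pi_{eu}b_u)(k)|\ge3\beta/4$, and so $|(\pi_{ev}b_v)(k)|\ge\beta/2$. At most one label in $\pi_{ev}^{-1}(k)$ belongs to $J_v$, and the others contribute at most $\beta/4$. Therefore $\pi_{ev}^{-1}(k)$ meets $I_v$.

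Label each $v\in V_0$ independently and uniformly from $I_v$, and label the other vertices arbitrarily. The expected fraction of satisfied edges is at least $(\beta^4/4)(\beta^4/16)^2=\zeta$. This is impossible for instances of the second kind. ∎

The next lemma places the entries of a vector in separate frequency bands.

**Lemma 8.** *There is an explicit linear map $y\mapsto F_y$ from $\mathbb R^R$ to the polynomials of degree less than $2R$ such that $\|F_y\|_2^2=\|y\|_2^2/R$ and $\|F_y\|_\infty\le C_0\|y\|_\infty$, where $C_0$ is an absolute constant.*

*Proof.* Define
$$\tilde y_k=\frac1R\sum_{i=0}^{R-1}y_i\Big(\cos\frac{2\pi ik}R+\sin\frac{2\pi ik}R\Big),\qquad F_y(w)=\sum_{k=0}^{2R-1}\tilde y_k\sin\frac{\pi k}{2R}\,w^k .$$
The sequence $\tilde y$ has period $R$, and $\sum_{k<R}\tilde y_k^2=\|y\|_2^2/R$. The squares of the sine weights at $k$ and $k+R$ add up to one. This proves the first claim.

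Let $U(\theta)=\sum_{k<2R}\sin(\pi k/2R)e^{jk\theta}$. The second differences of its coefficient sequence, extended by zeros, have absolute sum $O(1/R)$. Hence $|U(\theta)|=O(\min\{R,1/(R\theta^2)\})$ for $|\theta|\le\pi$. It follows that
$$|F_y(e^{j\theta})|\le\frac{\|y\|_\infty}R\sum_{i<R}\sum_\pm|U(\theta\pm2\pi i/R)|=O(\|y\|_\infty).\qquad∎$$

**Theorem 9.** *For every constant $\gamma_0\in(\sqrt{2/\pi},1)$, it is NP-hard to distinguish interval plants with $\gamma(P_0^{-1})>1$ from those with $\gamma(P_0^{-1})\le\gamma_0$. It is also NP-hard to approximate $\gamma^*$, or $\gamma_c^*$, within any constant factor less than $\sqrt{\pi/2}$.*

*Proof.* Fix a small rational $\eta>0$, and take $A$ from Lemma 7.

*Step 1: from a mean square to a Toeplitz norm.* Let $1/\delta$ be a large integer constant. For a sign vector $x$, put $f_x=\delta F_{Ax}/(C_0C)$, so that $\|f_x\|_\infty\le\delta$. Start with $B=1$ and $\psi=x_0$, where $x_0$ is one more sign variable. Apply (2) with $f=f_x$ and $n=6R$ a total of $K=\delta^{-3}$ times.

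Let $1=\sigma_0\le\sigma_1\le\dots\le\sigma_K$ be the successive norms. By (3), with absolute implied constants,
$$\sigma_{i+1}^2-\sigma_i^2=\frac{\sigma_i(\sigma_i+\sigma_{i+1})}{\sigma_{i+1}^2}\big(\|f_x\|_2^2+O(\delta^4)\big)=2\|f_x\|_2^2+O(\delta^4).$$
The last equality uses $\sigma_i/\sigma_{i+1}=1+O(\delta^2)$ and $\|f_x\|_2\le\delta$. Summing over $i$ gives
$$\delta\,\sigma_K^2=\frac{2}{(C_0C)^2}\,\frac{\|Ax\|_2^2}{R}+O(\delta).$$

The final polynomial is linear in $(x_0,x)$. Its degree is less than $B=(6R)^K$, which is polynomial in $R$ because $K$ is constant. Choose $\delta$ small enough, multiply by $C_0C\sqrt{\delta/2}$, and round the coefficients. After renumbering the variables, we have computed rational polynomials $\psi_1,\dots,\psi_m$ of degree less than $B$ with
$$\Big|\max_{x\in\{\pm1\}^m}\Big\|T_B\Big(\sum_kx_k\psi_k\Big)\Big\|-\nu(A)\Big|\le\eta. \tag{8}$$

*Step 2: realization by independent intervals.* Put $N=(m+1)B$ and $\psi_0=1$. For a rational $\kappa\in(0,2]$ and an integer $M>2$, define
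$$P_0^{-1}=T_N\Big(\sum_{i=0}^mM^iw^{iB}\psi_i\Big),\qquad\Delta(x)=\kappa\sum_{k=1}^mx_kM^{-k}S^{(m-k)B}.$$
Each $x_k$ perturbs a different Markov parameter. The interval of $p_1$ has midpoint $1$ and radius less than $1$. The matrix $\Delta(x)P_0^{-1}$ has the symbol
$$\kappa\sum_{k=1}^m\sum_{i=0}^mx_kM^{i-k}w^{(m+i-k)B}\psi_i .$$

The terms with $i>k$ vanish modulo $w^N$. Those with $i=k$ give a matrix whose only nonzero block is $\kappa T_B(\sum_kx_k\psi_k)$. Those with $i<k$ have total norm at most $\kappa m^2M^{-1}\max_i\|\psi_i\|_\infty$. This is at most $\kappa\eta$ for a suitable $M$ of polynomial bit length. The matrix $P_0$ is then computable in polynomial time, and (8) gives
$$|\rho/\kappa-\nu(A)|\le2\eta .$$

*Step 3: choice of scale.* With $\kappa=1/(1-3\eta)$, the two cases of Lemma 7 give
$$\rho>1\qquad\text{and}\qquad\rho\le\frac{\sqrt{2/\pi}+3\eta}{1-3\eta},$$
respectively. With $\kappa=\eta$, Lemma 2 shows that they give
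$$\gamma^*\ge\frac{\eta(1-2\eta)}{1+\eta}\qquad\text{and}\qquad\gamma_c^*\le\eta\big(\sqrt{2/\pi}+3\eta\big),$$
respectively. Since $\gamma^*\le\gamma_c^*$, both claims follow by taking $\eta$ small. ∎

### C. Approximate solution: LMIs of polynomial size

We now show that the factor in Theorem 9 cannot be made arbitrarily large unless P = NP. Two known results are needed.

The first is Bonsall's reproducing kernel thesis [19], with Treil's constant [20]. The norm of a Hankel matrix on $l_2$ is at most $2\sqrt e$ times the supremum of its gains on the unit vectors $\sqrt{1-|\lambda|^2}\,(\lambda^i)_{i\ge0}$, where $\lambda\in\mathbb C$ and $|\lambda|<1$. Reversing the rows of $T_N(f)$ and padding with zeros gives a Hankel matrix. Therefore
$$\|T_N(f)\|\le2\sqrt e\,\sup_{|\lambda|<1}\|T_N(f)u_\lambda\|_2,\qquad u_\lambda=\sqrt{1-|\lambda|^2}\,(1,\lambda,\dots,\lambda^{N-1})^T. \tag{9}$$

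The second is Nesterov's theorem [21]. For a real matrix $Z$,
$$\max_{x_i=\pm1}\|Zx\|_2^2\le\min\{\operatorname{tr}X:\ X\text{ diagonal},\ X\succeq Z^TZ\}\le\frac\pi2\max_{x_i=\pm1}\|Zx\|_2^2. \tag{10}$$

**Theorem 10.** *For every interval plant and every $\eta\in(0,1)$, there is a function $\Gamma$ such that*
$$\gamma(L)\le\Gamma(L)\le(1+\eta)\sqrt{2\pi e}\;\gamma(L)\quad\text{for all causal }L,$$
*and the epigraph of $\Gamma$ has an explicit LMI representation of size polynomial in $N$ and $1/\eta$. Minimizing $\Gamma$ gives a causal design within the same factor of $\gamma_c^*$. Moreover, $\gamma^*$ can be approximated in polynomial time within any constant factor greater than $1+\sqrt{2\pi e}$.*

*Proof.* Put $\eta'=\eta/8$. The map $\lambda\mapsto u_\lambda$ is Hölder continuous with exponent $1/2$ and a constant polynomial in $N$. A grid therefore gives a set $\mathcal U$ of polynomially many complex rational vectors, of norm at most one, that comes within $\eta'$ of every $u_\lambda$. Since $(1-2\sqrt e\,\eta')^{-1}\le1+\eta$, inequality (9) implies
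$$\|T_N(f)\|\le2\sqrt e\,(1+\eta)\max_{u\in\mathcal U}\|T_N(f)u\|_2 . \tag{11}$$

For $u\in\mathcal U$, form the matrix with columns $(I-P_0L)u$ and $r_kS^kLu$, $0\le k<N$. Stack its real and imaginary parts to obtain $Z_u(L)$. This matrix is affine in $L$. By symmetry of the box,
$$\max_{x_i=\pm1}\|Z_u(L)x\|_2=\max_x\|(I-P(x)L)u\|_2 .$$
Let $t(L)$ be the least $t$ for which there are diagonal matrices $X_u$ with
$$\begin{pmatrix}X_u&Z_u(L)^T\\Z_u(L)&tI\end{pmatrix}\succeq0,\qquad\operatorname{tr}X_u\le t,\qquad\forall u\in\mathcal U. \tag{12}$$
By the Schur complement, $t(L)^2$ is the maximum over $u$ of the middle term of (10). Hence $t(L)\le\sqrt{\pi/2}\,\gamma(L)$.

For causal $L$, every $I-P(x)L$ is lower triangular Toeplitz. Thus (10) and (11) give $\gamma(L)\le2\sqrt e\,(1+\eta)t(L)$. Take $\Gamma=2\sqrt e\,(1+\eta)t$.

Finally, put $c=(1+\eta)\sqrt{2\pi e}$ and $\Gamma_0=\Gamma(P_0^{-1})$. Lemma 2 yields
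$$\frac{\min\{1,\Gamma_0\}}{1+c}\le\frac{\Gamma_0}{c+\Gamma_0}\le\gamma^*\le\min\{1,\Gamma_0\}.$$
The programs (10) that determine $\Gamma_0$ can be solved to any fixed relative accuracy in polynomial time. ∎

For well-conditioned data one can do better. Fix an integer $s\ge1$, and consider the vectors
$$\pm\big(\cos(\pi qk/N)\big)_{k<N},\qquad\pm\big(\sin(\pi qk/N)\big)_{k<N},\qquad0\le q<2N. \tag{13}$$
Round their entries to rationals in $[-1,1]$ with error at most $1/(20s)$. Let $\mathcal V_s$ consist of the sign vectors of all sums of $s$ rounded vectors, with repetitions allowed and $\operatorname{sign}0=1$. This set has at most $(8N)^s$ elements and does not depend on the plant. Define
$$\gamma_s(L)=\max_{x\in\mathcal V_s\cup\{0\}}\|I-P(x)L\|,\qquad\chi=\|P_0^{-1}\|\,\|r\|_1 .$$
Minimizing $\gamma_s$ requires at most $(8N)^s+1$ LMIs of size $2N$.

**Theorem 11.** *Every matrix $L$ satisfies*
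$$\gamma_s(L)\le\gamma(L)\le\gamma_s(L)+3\|L\|\,\|r\|_1/\sqrt s .$$
*If $L_s$ minimizes $\gamma_s$ over Toeplitz matrices, then*
$$\gamma_s(L_s)\le\gamma^*\le\gamma(L_s)\le\gamma_s(L_s)+6\chi/\sqrt s.$$

*Proof.* We use Maurey's sampling argument [22]. Choose unit vectors $u,v$ with $v^T(P(x)L-I)u=\gamma(L)$ at a worst vertex, and put $y_k=v^TS^kLu$. Then
$$\gamma(L)\le v^T(P_0L-I)u+\sum_kr_k|y_k|.$$
After padding with zeros to length $2N$, the numbers $y_k$ are values of the cyclic cross-correlation of $v$ and $Lu$. The Parseval and Cauchy–Schwarz relations give
$$y_k=\sum_{q<2N}c_qe^{j\pi qk/N},\qquad\sum_q|c_q|\le\|L\|.$$
Taking real parts shows that $y$ is $\sqrt2\|L\|$ times a convex combination of the vectors (13).

Sample $s$ vectors independently according to this combination. Let $y'$ be $\sqrt2\|L\|$ times the average of their rounded versions. Then
$$\mathbb E|y_k'-y_k|\le\sqrt2\,\|L\|\Big(\frac1{\sqrt s}+\frac1{20s}\Big)\le\frac{3\|L\|}{2\sqrt s}.$$
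The vertex $x'=\operatorname{sign}y'$ lies in $\mathcal V_s$ and satisfies $|y_k|-x_k'y_k\le2|y_k'-y_k|$. Hence, for some sample,
$$v^T(P(x')L-I)u\ge\gamma(L)-3\|L\|\,\|r\|_1/\sqrt s .$$
This proves the first claim. For the second, $\|I-P_0L_s\|\le\gamma_s(L_s)\le1$ implies $\|L_s\|\le2\|P_0^{-1}\|$. ∎

**Remark 12.** For bounded $\chi$, Theorem 11 attains additive accuracy $\epsilon$ with size $N^{O(1/\epsilon^2)}$. The instances of Theorem 6(ii) have $\chi\le1$. Thus no algorithm for this class runs in time polynomial in both the input length and $1/\epsilon$, unless P = NP.

The theorem also explains the ill-conditioning in Theorem 9. Put $u_i=(i+1)^{-1/2}$ for $i<N$, and let $v$ be the reversal of $u$. Then $v^TS^ku\ge1$ for all $k<N$, so
$$\Big\|\sum_kr_kS^k\Big\|\ge\frac{\|r\|_1}{1+\ln N},\qquad\text{and hence}\qquad\chi\le\|P_0\|\,\|P_0^{-1}\|\,(1+\ln N)\,\rho .$$
If $P_0$ has polylogarithmic condition number, Theorem 11 therefore approximates $\rho$ within any fixed factor above $1$ in quasi-polynomial time.

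## III. z-domain results

Now regard the same intervals as a family of finite impulse response (FIR) plants $wp_x(w)$, where $\deg p_x<N$ and $T_N(p_x)=P(x)$. For FIR filters $Q$ and $L$, possibly non-causal, the z-domain rate of [7] is
$$\gamma_z(L)=\max_{x\in[-1,1]^N}\|Q(1-Lp_x)\|_\infty .$$
The following result is included for comparison. It applies the value-set argument familiar from the Schur stability of interval polynomials [23].

**Theorem 13.** *There is a set of $O(N^3)$ vertices, depending only on $N$, on which the maximum defining $\gamma_z(L)$ is always attained. For fixed $Q$, the epigraph of $\gamma_z$ has an LMI representation of size polynomial in $N$ and the filter orders.*

*Proof.* Cut the square $(\theta,\varphi)\in[0,2\pi]^2$ by the lines $k\theta+\varphi\in\pi/2+\pi\mathbb Z$, $0\le k<N$. There are $O(N^2)$ such lines meeting the square. Each pair of distinct values of $k$ produces $O(N)$ crossings. Hence there are $O(N^3)$ cells, and on each cell the vertex $x_k=\operatorname{sign}\cos(k\theta+\varphi)$ is constant.

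For fixed $\theta$, the values $p_x(e^{j\theta})$ form a polygon. The convex function $p\mapsto|Q(1-Lp)|$ attains its maximum at a corner. That corner is the unique maximizer of $\operatorname{Re}(e^{j\varphi}p)$ for an open set of $\varphi$, so it is the value of one of the listed vertices.

At each listed vertex, $Q(1-Lp_x)$ is, up to a delay, a causal FIR filter with coefficients affine in $L$. The bounded real lemma expresses its norm bound as an LMI of polynomial size. ∎

Theorems 6(i) and 13 thus separate the two formulations of [7] without any complexity assumption.

## IV. Numerical example

This example shows that the vertices of Theorem 13 can miss a failure of monotonic convergence on a finite trial. Take $N=14$, $L=I$ and
$$p_1\in[0.96,1],\qquad p_2,p_3,p_5\in[-0.04,0],\qquad p_4\in[0,0.04],\qquad p_{14}=-0.993,$$
with all other Markov parameters zero. At the 32 vertex plants,
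$$I-P=T_{14}(f+0.993\,w^{13}),\qquad f=0.04\,(b_0+b_1w+b_2w^2-b_3w^3+b_4w^4),\qquad b_i\in\{0,1\}.$$
Lemma 3 applies with $B=1$, $d=4$ and $a=0.993$.

If some $b_i$ is zero, then $\mu_1\le0.0064$ and we can take $\delta=0.16$. Assuming $\sigma\ge1$ in (3) gives $\sigma\le0.993\times1.0066<1$, a contradiction. These 31 plants therefore converge monotonically.

If all $b_i$ equal one, then $\mu_1=0.008$ and we can take $\delta=0.2$. Assuming $\sigma\le1$ gives $\sigma\ge0.993\times1.0078>1$, again a contradiction. This plant does not converge monotonically.

The failing vertex has the sign pattern $(-,-,-,+,-)$. No sinusoid $y_k=\cos(k\theta+\varphi)$ has this pattern. Indeed, the recursion $y_{k-1}+y_{k+1}=2y_k\cos\theta$ would require $\cos\theta>0$ at $k=1$ and $\cos\theta<0$ at $k=3$.

## V. Conclusion

This work has examined the cost of robust monotonic ILC design for interval Markov parameters and the identity Q-filter. The exact time-domain conditions of [7] cannot in general be replaced by LMIs of polynomial size, although the z-domain conditions can. For causal learning functions, the infimum of the approximation factors attainable in polynomial time lies between $\sqrt{\pi/2}$ and $\sqrt{2\pi e}$, where the lower bound assumes P ≠ NP. The exact constant remains open, as does the best exponent in Theorem 6(i). Non-causal Q-filters are not covered by the time-domain upper bounds.
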